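# On Midpoints and the Minima of the Semantic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neurosymbolic models predict independent probabilities for their symbols and are trained to satisfy a logical constraint. Van Krieken, Minervini, Ponti and Vergari (2024) showed that the minima of the resulting loss form a union of cubes, one for each prime implicant of the constraint, and that fewer cubes do not suffice. We derive both halves of this theorem from one observation: the midpoint of two parameter vectors is a minimum exactly when some prime implicant cube contains both. The proof uses only the definitions and needs no theory of cubical sets. It also shows that fewer *convex sets* do not suffice, so their non-convexity result becomes a special case.

## 1. Introduction

The *semantic loss* (Xu et al., 2018) penalises a model for giving probability to outcomes that violate a constraint. If the model treats its symbols as independent, the minima of this loss have a rigid shape. Van Krieken et al. (2024), cited below as KMPV, determined that shape for every constraint. Their running example also shows the idea of our proof.

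**Example 1.1.** A traffic light may not show red and green together. If the two lights are on independently with probabilities $\mu_r$ and $\mu_g$, the rule is broken with probability $\mu_r\mu_g$. The minima therefore form two sides of the unit square, with centres $(0,\frac12)$ and $(\frac12,0)$. Halfway between these centres, the rule is broken with probability $\frac1{16}$. So no convex set of minima contains both centres, and at least two convex pieces are needed to describe the minima.

Which pairs of points have a minimum halfway between them? We answer this for an arbitrary constraint in Lemma 4.2. The main result of KMPV, their representation theorem (Theorem 4.10), follows by applying the answer first to two equal points and then to two centres.

## 2. Background and Notation

**Worlds and constraints.** A *world* is a vector $w\in\{0,1\}^n$. A *constraint* is a function $\varphi:\{0,1\}^n\to\{0,1\}$, and the worlds with $\varphi(w)=1$ are *possible*. Like KMPV, we assume that some world is possible. A distribution is *possible* if every world in its support is possible.

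**Independent distributions.** For a fixed input, the model outputs a parameter $\mu\in[0,1]^n$. It sets each $w_i$ to $1$ independently with probability $\mu_i$, so that

$$p_\mu(w)=\prod_{i=1}^n\bigl(1-|w_i-\mu_i|\bigr).\tag{1}$$

The semantic loss is $\mathcal L(\mu)=-\log p_\mu(\varphi=1)\in[0,\infty]$. Its set of minima is

$$M=\{\mu\in[0,1]^n:\mathcal L(\mu)=0\}=\{\mu\in[0,1]^n:p_\mu\text{ is possible}\}.$$

## 3. The role of midpoints

### 3.1 Midpoints locate the minima and count their pieces

An *implicant* is a partial assignment that forces $\varphi$ to hold. It is *prime* if none of its assigned values can be dropped (Quine, 1952). Averaging two parameters preserves exactly those values $0$ and $1$ on which they agree. The average has zero loss when these shared values form an implicant. This leads to the following result, which we state precisely and prove in Section 4.2.

**Theorem 3.1 (Representation, informal).** *The minima consist of one cube for each prime implicant, and cannot be assembled from fewer convex pieces.*

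### 3.2 Midpoints make the theory of cubical sets unnecessary

The original proof that the minima are a union of cubes is already short. Ours rests on the same fact, that a product distribution is supported on a subcube. The simplification is that this fact, used at a midpoint, also proves minimality and non-convexity, which previously had separate arguments. The table lists what is replaced. KMM stands for Kaczynski, Mischaikow and Mrozek (2004).

| Result in KMPV | Original ingredients | Here |
|---|---|---|
| Thm. 4.10, the union | Their Thm. 4.3, then two inclusions | Lemma 4.2 at equal points |
| Thm. 4.10, minimality | Decomposition into open cells; KMM Prop. 2.15(iii) and (v) | Lemma 4.2 at two centres |
| Thm. 4.11, non-convexity | A further case analysis, or KMM Prop. 2.80 | A special case of minimality |
| Thm. 4.13, connectedness | Three propositions on faces and vertices; KMM Prop. 2.51.1, Thm. 2.55 and Cor. 2.57 | Rounding coordinates down |

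## 4. Characterising the minima through midpoints

Sections 4.1 and 4.2 contain the complete proof of the main theorem. Sections 4.3 and 4.4 treat convexity and connectedness. None of our proofs relies on a cited result.

### 4.1 When is a midpoint a minimum?

**Definition 4.1 (Implicant cubes and prime cubes).** A *cube* is a product $I_1\times\dots\times I_n$ in which each $I_i$ is $\{0\}$, $\{1\}$ or $[0,1]$. It is an *implicant cube* if all worlds in it are possible. A *prime cube* is an implicant cube that is maximal under inclusion. We write $P_1,\dots,P_m$ for the distinct prime cubes and $C_\varphi$ for their union.

The fixed coordinates of a cube form a partial assignment, and the worlds in the cube are the extensions of that assignment. Thus implicant cubes correspond to implicants, prime cubes correspond to prime implicants, and $C_\varphi$ is the set that KMPV call the cubical set of $\varphi$.

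**Lemma 4.2 (Midpoint test).** *For all $\mu,\nu\in[0,1]^n$, the midpoint $\frac{\mu+\nu}2$ lies in $M$ if and only if some prime cube contains both $\mu$ and $\nu$.*

*Proof.* Let $C$ be the smallest cube containing $\mu$ and $\nu$. It fixes coordinate $i$ to $b\in\{0,1\}$ exactly when $\mu_i=\nu_i=b$. Two numbers in $[0,1]$ average to $0$ or $1$ only if both equal that value. Hence, by (1), every world $w$ satisfies

$$p_{(\mu+\nu)/2}(w)=0\iff \mu_i=\nu_i=1-w_i\text{ for some }i\iff w\notin C.\tag{2}$$

So the midpoint lies in $M$ exactly when $C$ is an implicant cube. As there are finitely many cubes, this holds exactly when some prime cube contains $C$, that is, contains $\mu$ and $\nu$. ∎

### 4.2 A smallest representation of the minima

**Theorem 4.3 (Representation).** *The distribution $p_\mu$ is possible if and only if $\mu\in C_\varphi$. Moreover, $C_\varphi$ is not a union of fewer than $m$ convex sets. In particular, it is not a union of fewer than $m$ cubes.*

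*Proof.* Taking $\nu=\mu$ in Lemma 4.2 gives $M=C_\varphi$.

Let $c_j$ be the centre of $P_j$, obtained by setting each free coordinate to $\frac12$. A cube containing $c_j$ must leave those coordinates free, so it contains $P_j$. By maximality, $P_j$ is the only prime cube containing $c_j$. Lemma 4.2 now gives $\frac{c_j+c_k}2\notin M$ whenever $j\ne k$. A convex subset of $M$ therefore contains at most one of the $m$ centres. ∎

This proves Theorem 4.10 of KMPV in full, with the lower bound extended from cubes to all convex sets.

Two related statements of theirs can be read off the same lines. First, when $\nu=\mu$, the cube $C$ fixes exactly the coordinates with $\mu_i\in\{0,1\}$. So (2) says that $p_\mu$ is possible if and only if these values form an implicant, which is their Theorem 4.3.

Second, every description of $M$ as a union of cubes includes each $P_j$ itself. Indeed, every cube inside $M$ is an implicant cube, because $p_w$ is the point mass at $w$ for each world $w$. Such a cube containing $c_j$ contains $P_j$, and so equals it.

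### 4.3 Convexity of the loss

Convexity of the minima is the case of a single piece in Theorem 4.3.

**Theorem 4.4 (Convexity; KMPV, Theorem 4.11).** *These are equivalent: (i) $m=1$; (ii) $C_\varphi$ is convex; (iii) $\mathcal L$ is convex on $[0,1]^n$.*

*Proof.* (iii) ⇒ (ii). The set $C_\varphi=M=\{\mu:\mathcal L(\mu)\le0\}$ is a sublevel set of $\mathcal L$.

(ii) ⇒ (i). Theorem 4.3 gives $m\le1$. Also $m\ge1$, since each possible world lies in a prime cube.

(i) ⇒ (iii). The possible worlds are exactly the worlds in $P_1$. Suppose $P_1$ fixes the coordinates in $A$ to $1$ and those in $B$ to $0$. By independence,

$$\mathcal L(\mu)=-\sum_{i\in A}\log\mu_i-\sum_{i\in B}\log(1-\mu_i),$$

which is a sum of convex functions. ∎

### 4.4 Connectedness of the minima

**Definition 4.5 (Prime implicant graph).** The graph $\mathcal G$ has the possible worlds as vertices. Two of them are adjacent when some prime cube contains both.

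By Lemma 4.2, two worlds are adjacent exactly when their midpoint has zero loss.

**Theorem 4.6 (Connectedness; KMPV, Theorem 4.13).** *The map $X\mapsto X\cap\{0,1\}^n$ is a bijection from the connected components of $C_\varphi$ to those of $\mathcal G$.*

*Proof sketch.* Rounding a point of a prime cube down gives a world of that cube. Grouping points by the component of $\mathcal G$ in which they land splits $C_\varphi$ into finitely many closed, connected sets. Appendix B.1 has the full proof.

In Example 1.1, $\mathcal G$ is the path $(1,0),(0,0),(0,1)$ and $m=2$. The minima are therefore connected but not convex.

## 5. Related work

The closest work is KMPV, and we know of no later proof of their representation theorem. The theorems reproved here are theirs, as is the use of the support of $p_\mu$. Their convexity proof already takes a convex combination of points from two prime cubes. Our contribution is to turn that step into an exact criterion for arbitrary pairs, and to deduce the representation and the lower bound for convex sets from it. The criterion also shows that the two points must be chosen with care (Appendix A). Faronius and Zuidberg Dos Martires (2025) and van Krieken et al. (2025) debate what independence means for learning in practice.

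The ingredients have older roots. Roth (1958) described Boolean functions by cubical complexes. Kyrillidis et al. (2020, Lemma 2) showed that when the multilinear extension of a constraint takes the value "true", the Boolean coordinates already force the constraint. They also round the other coordinates to obtain a solution. Ekin et al. (1999) studied the connectedness of the satisfying assignments of a Boolean function.

Centres of cubes appear in switching theory as ternary vectors, where $\frac12$ marks an unstable input. There, a disjunctive normal form without contradictory terms is hazard-free exactly when it contains every prime implicant (Huffman, 1957; Eichelberger, 1965; see Jukna, 2021). This is the discrete counterpart of the last paragraph of Section 4.2.

Finally, a standard way to bound the size of a convex cover from below is to exhibit points whose connecting segments all leave the set (Matoušek and Valtr, 1999; Cibulka et al., 2017). The centres $c_1,\dots,c_m$ are such points.

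## 6. Conclusion

One midpoint test gives both halves of the representation theorem. At equal points it identifies the minima of the semantic loss. At the centres of the prime cubes it shows that the least number of convex sets whose union is the set of minima equals the number of prime implicants.

## A. Arbitrary points cannot replace the centres

For two prime cubes $P$ and $Q$, the convexity proof of KMPV takes a point of $P\setminus Q$ and a point of $Q\setminus P$. It then argues that their proper convex combinations are not minima. For some choices of the points this is false.

Take $\varphi=(b\wedge\neg c)\vee(a\wedge c)$, which KMPV use to discuss minimal covers. In coordinates $(a,b,c)$, its prime cubes are

$$P_1=[0,1]\times\{1\}\times\{0\},\qquad P_2=\{1\}\times[0,1]\times\{1\},\qquad P_3=\{1\}\times\{1\}\times[0,1].$$

The points $(1,1,0)\in P_1\setminus P_2$ and $(1,1,1)\in P_2\setminus P_1$ are the ends of $P_3$, so the whole segment between them has zero loss. The centres of $P_1$ and $P_2$ instead have midpoint $(\frac34,\frac34,\frac12)$, where $\varphi$ holds with probability $\frac34$. Choosing centres repairs the step, and the statement of their theorem is unaffected.

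## B. Proofs of the remaining theorems

### B.1 Connectedness

*Proof of Theorem 4.6.* Write $\lfloor\mu\rfloor$ for $\mu$ with every coordinate rounded down. A cube containing $\mu$ also contains $\lfloor\mu\rfloor$, so $\lfloor\mu\rfloor$ is a possible world whenever $\mu\in C_\varphi$. For each component $K$ of $\mathcal G$, put

$$X_K=\{\mu\in C_\varphi:\lfloor\mu\rfloor\in K\}.$$

These sets partition $C_\varphi$, and $X_K\cap\{0,1\}^n=K$.

The worlds of a prime cube are pairwise adjacent, so each prime cube lies in a single $X_K$. Hence each $X_K$ is a finite union of prime cubes and is closed. It is also path-connected: a segment inside a prime cube joins each $\mu\in X_K$ to $\lfloor\mu\rfloor\in K$, and such a segment joins any two adjacent worlds of $K$. A finite partition into nonempty, closed, connected sets is the partition into connected components. ∎

The map $\mu\mapsto p_\mu$ is continuous, and $p\mapsto\sum_w p(w)\,w$ is a continuous inverse on its image. So the same correspondence holds for the set of possible independent distributions inside the probability simplex.

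### B.2 Conditioning on the constraint

Equation (2) also gives the remaining theorem in the main text of KMPV. With $\nu=\mu$, it says that the support of $p_\mu$ is the set of worlds in the smallest cube containing $\mu$. These are the worlds that agree with $\mu$ wherever $\mu_i\in\{0,1\}$.

**Theorem B.1 (Conditioning; KMPV, Theorem 4.4).** *Suppose $p_\mu(\varphi=1)>0$, and let $S$ be the set of possible worlds in the support of $p_\mu$. These are equivalent: (i) $p_\mu(\cdot\mid\varphi=1)$ is an independent distribution; (ii) some implicant cube contains $S$; (iii) the coordinates of $\mu$ that equal $0$ or $1$, together with $\varphi$, entail an implicant.*

*Proof.* By the description of the support, $S$ is the set of worlds satisfying the premises in (iii). So (iii) restates (ii).

(i) ⇒ (ii). The conditional distribution has support $S$. If it is independent, then $S$ is the set of worlds in some cube. These worlds are all possible, so that cube is an implicant cube.

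(ii) ⇒ (i). Let $C\supseteq S$ be an implicant cube. On the support of $p_\mu$, the events $\varphi(w)=1$ and $w\in C$ coincide. Conditioning on $w\in C$ fixes some coordinates and leaves the joint distribution of the others unchanged. The result is again independent. ∎
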